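# A Short Proof of the Margin Theorem for Multi-Label Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label predictor can be evaluated in many ways. Wu and Zhou (2017) related eleven performance measures to two conditions: a positive margin on every instance and a positive margin on every label. In this paper, we give a shorter proof of their result. For micro-AUC, the only measure that needs a probabilistic argument, we observe that a misranked positive entry must be the lowest of at least $n+1$ exchangeable scores, where $n$ counts the positive entries in the row and column of the competing negative one. This gives the limit theorem with an explicit rate and under weaker assumptions. The other ten measures follow from two short arguments about a single sorted list. We also show that the micro-AUC statement is false without the assumptions made inside its original proof, and that the original micro-F1 bound is false. We prove a valid replacement for the latter.

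## 1. Introduction

In multi-label classification, the ground truth is a binary matrix with a row for each instance and a column for each label. A predictor fills a matrix of the same shape with scores. The two matrices can be compared along rows, along columns or as a whole, before or after thresholding. These choices lead to many performance measures (Schapire & Singer, 2000; Wu & Zhou, 2017), and it is useful to know which can be optimized together.

Several studies address this question. Dembczyński et al. (2010) analyzed the conflict between Hamming loss and subset 0/1 loss. Koyejo et al. (2015) described optimal classifiers for measures built from confusion counts. Wu and Zhou (2017) introduced *label-wise* and *instance-wise* margins and studied which measures are optimized when these are positive. Their main result consists of their Theorems 1–5, summarized in their Table 2, and we call it the *margin theorem*. Later, Raman et al. (2023) grouped ranking losses by their zero sets, a viewpoint close to our Theorem 1. Prati and Johari (2026) organized measures as row, column and global aggregates. We know of no proof of the whole margin theorem besides the original one, so that is our point of comparison.

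In this paper, we prove the margin theorem directly from the definitions.

- **Micro-AUC** is the main simplification. The original argument uses uniformly distributed scores, an auxiliary cutoff, a tail estimate and two successive limits. We replace these by one use of symmetry. The symmetry principle is classical in the study of records (Glick, 1978) and in conformal prediction (Shafer & Vovk, 2008).
- **The classification measures** were handled by four computations of precision and recall. We use the symmetric-difference form of the F-measure (van Rijsbergen, 1979) instead.
- **The other six ranking measures** already had easy proofs, which we merely merge into one.

Three of the printed claims need qualification. First, the micro-AUC theorem depends on a random model that appears only inside its proof. We prove it in a more general model. Second, the asserted equality of micro-F1 and instance-F1 is false, as is the micro-F1 bound drawn from it. We prove a corrected bound. Third, the other F1 bounds can fail when the threshold error is greatly overestimated, so we state a range in which they hold. Each qualification comes with a counterexample, and everything else in the five theorems is proved as stated.

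Section 2 fixes notation, and Section 3 contains the proof. Section 4 gives the counterexamples, on which the proof does not depend. Section 5 concludes.

## 2. Preliminaries

### 2.1 Notation

There are $m$ instances and $l$ labels, with label matrix $Y\in\{0,1\}^{m\times l}$. A cell $(i,j)$ is *positive* if $Y_{ij}=1$ and *negative* otherwise. The numbers of positive cells in row $i$, in column $j$ and in the whole matrix are $r_i$, $c_j$ and $k$.

A predictor $F$ gives each cell $u$ a score $F_u$. Like Wu and Zhou, we assume that there are no ties. A positive cell $u$ and a negative cell $v$ form a *reversed pair* if $F_u<F_v$. A classifier $H$ selects a set of cells and predicts them to be positive.

A *list* is a row, a column or the whole matrix, sorted by decreasing score. Within a list, $A$ is the set of positive cells, $r=|A|$, and $B$ is the set selected by $H$. The positive cells occupy positions $\rho_1<\dots<\rho_r$, counted from 1.

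### 2.2 Multi-label Performance Measures

The AUC of a list is the fraction of its positive–negative pairs that are not reversed. Writing $\triangle$ for symmetric difference, its F-measure is

$$
\mathrm{F1}=\frac{2|A\cap B|}{|A|+|B|}=1-\frac{|A\triangle B|}{r+|B|}. \tag{1}
$$

Table 1 gives the eleven measures in this notation. We consider each measure only on data for which its formula is defined.

**Table 1.** The eleven measures in terms of lists.

| Measure | Value on one list | Lists averaged |
|---|---|---|
| ranking loss | $1-\mathrm{AUC}$ | rows |
| one-error | $1$ if $\rho_1>1$, otherwise $0$ | rows |
| coverage | $\rho_r-1$ | rows |
| average precision | $\frac1r\sum_{t=1}^r t/\rho_t$ | rows |
| instance-, macro-, micro-AUC | AUC | rows, columns, whole matrix |
| instance-, macro-, micro-F1 | F1 | rows, columns, whole matrix |
| Hamming loss | $\lvert A\triangle B\rvert/(ml)$ | whole matrix |

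## 3. Theoretical Results

We begin with the conditions introduced by Wu and Zhou.

**Definition 1.** The **margin** of a list is the lowest score of a positive cell minus the highest score of a negative cell. It is $+\infty$ if either kind of cell is absent.

**Definition 2.** $F$ is **label-wise effective** if every row has positive margin, **instance-wise effective** if every column does, and **double effective** if both hold.

A list thus has positive margin exactly when its positive cells come first.

### 3.1 Performance Measures on Ranking

**Theorem 1.** *A label-wise effective predictor optimizes ranking loss, one-error, coverage, average precision and instance-AUC. An instance-wise effective predictor optimizes macro-AUC.*

*Proof.* Every list has $\rho_t\ge t$ for all $t$. A list with positive margin has $\rho_t=t$ for all $t$ and no reversed pair. The first five expressions in Table 1 then take their best possible values, namely $0,\ 0,\ r-1,\ 1,\ 1$. Average over rows or over columns. ∎

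We turn to micro-AUC. For a negative cell $v$, let $C_v$ be the set of positive cells in its row or column. Wu and Zhou's Theorem 3 says that the micro-AUC of a double effective predictor tends to 1 as $m\to\infty$. Their proof makes the following assumptions on scores and counts.

- **(S)** The scores of positive cells are independent and uniform on $(0,1)$. Given these, the score of a negative cell $v$ is uniform on $(0,\min_{u\in C_v}F_u)$.
- **(C)** The number $l$ is fixed, $k=pm$ for a constant $p>0$, and $|C_v|$ is taken to be $p(m+l-2)/l$.

From (S) we keep only double effectiveness and the following property.

**Definition 3.** A random predictor is **exchangeable** if, given $Y$, all $k!$ orderings of the positive cells by score are equally likely.

This fixes no distribution for the scores, and the scores of negative cells may be chosen adversarially.

**Theorem 2.** *Let $F$ be double effective and exchangeable, and let $n=\min_v|C_v|$. Then*

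$$
\mathbb E[\,1-\text{micro-AUC}\mid Y\,]\le\frac1{n+1}.
$$

*Hence micro-AUC tends to 1, in mean and in probability, whenever $n\to\infty$ in probability.*

*Proof.* Fix $Y$, a positive cell $u$ and a negative cell $v$. Every cell of $C_v$ scores above $v$, so the pair is not reversed if $u\in C_v$. If $u\notin C_v$, reversal forces $u$ to be the lowest of the $|C_v|+1$ positive cells in $C_v\cup\{u\}$. By symmetry, that event has probability $1/(|C_v|+1)\le 1/(n+1)$. Averaging over pairs gives the bound, and bounded convergence gives the limit. ∎

Under (C), $n$ grows linearly in $m$. We therefore obtain the original theorem, with expected error $O(1/m)$.

The count in (C) may also be read as a typical value when the $k$ positive cells are placed uniformly at random. Each $c_j$ is then hypergeometric, with mean $k/l$ and variance at most $k/l$. By Chebyshev's inequality $n\ge\min_jc_j\to\infty$ in probability, so Theorem 2 covers this reading too.

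The original proof estimates the probability that a random pair is correctly ordered, which is the expected micro-AUC. Appendix A shows that, under either reading, convergence also holds almost surely.

### 3.2 Performance Measures on Classification

A classifier is obtained from $F$ by choosing a threshold for every row, or for every column, and selecting the cells that score above it.

**Definition 4.** The **threshold error** of a thresholded list with positive margin is $e=\big||B|-r\big|$, the distance from the chosen cut to the correct one.

The original bounds use the function

$$
\beta(r,\epsilon)=\min\Big\{\frac{2(r-\epsilon)}{2r-\epsilon},\ \frac{2r}{2r+\epsilon}\Big\}
=\min\Big\{1-\frac{\epsilon}{2r-\epsilon},\ 1-\frac{\epsilon}{2r+\epsilon}\Big\}.
$$

At $\epsilon=2r$ the first term is undefined, and we omit it.

**Theorem 3.** *Let $F$ be label-wise effective, and let $H$ threshold each row $i$ with error at most $\epsilon_i$. Put $E=\sum_i\epsilon_i$. Then:*

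1. *Hamming loss is at most $E/(ml)$.*
2. *Instance-F1 is at least $\frac1m\sum_i\beta(r_i,\epsilon_i)$, provided each $\epsilon_i$ is either the exact error or less than $2r_i$.*
3. *Micro-F1 is at least $\beta(k,E)$, provided $E<2k$.*

*The same holds for an instance-wise effective $F$ thresholded on columns. In that case (2) says that macro-F1 is at least $\frac1l\sum_j\beta(c_j,\epsilon_j)$, provided each $\epsilon_j$ is exact or less than $2c_j$.*

*Proof.* In each row, $A$ and $B$ are both initial segments of the list, so $|A\triangle B|=e$. The matrix therefore has at most $E$ misclassified cells, which proves part 1.

Any list with $|A\triangle B|\le\epsilon<2r$ has $|B|\ge r-\epsilon$, so Equation (1) gives

$$
\mathrm{F1}\ge1-\frac{\epsilon}{2r-\epsilon}=\beta(r,\epsilon).
$$

Applied to the whole matrix, this proves part 3. Applied to the rows, it proves part 2 except for rows with $\epsilon=e\ge2r$. Such a row has $|B|=r+\epsilon$, so its F1 equals the second term in $\beta$. Transposing gives the statement for columns. ∎

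In particular, exact thresholds give Hamming loss 0 and make the F-measures equal to 1.

### 3.3 Summary

Table 2 matches our statements to the original ones. A double effective predictor satisfies the margin condition of every line.

**Table 2.** Where each part of the margin theorem is proved.

| Measure | Effectiveness | Wu and Zhou | Here |
|---|---|---|---|
| ranking loss, one-error, coverage, average precision, instance-AUC | label-wise | Theorem 1 | Theorem 1 |
| macro-AUC | instance-wise | Theorem 2 | Theorem 1 |
| micro-AUC | double | Theorem 3 | Theorem 2, with weaker assumptions |
| instance-F1, Hamming loss | label-wise | Theorem 4 | Theorem 3 |
| micro-F1 | label-wise | Theorem 4 | Theorem 3, with a corrected bound |
| macro-F1, Hamming loss | instance-wise | Theorem 5 | Theorem 3 |

The original table also records that one margin does not suffice for the measures attached to the other. To check this, take

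$$
Y=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad F=\begin{pmatrix}2&1\\3&4\end{pmatrix}.
$$

This predictor is label-wise effective, but its first column is reversed. Its macro-AUC and micro-AUC are below 1, and no column thresholds give macro-F1 equal to 1. The transpose is instance-wise effective with a reversed first row. It optimizes neither micro-AUC nor any of the five row ranking measures, and no row thresholds give instance-F1 or micro-F1 equal to 1.

## 4. Counterexamples

We now justify the three qualifications announced in Section 1.

### 4.1 Micro-AUC

*Double effectiveness alone is insufficient.* Take

$$
Y=\begin{pmatrix}1&0&0\\0&1&0\\0&0&1\end{pmatrix},\qquad
F=\begin{pmatrix}1&0&0\\0&3&2\\0&2&3\end{pmatrix}.
$$

Every row and column has margin 1, yet 2 of the 18 pairs are reversed. Repeat each row $m/3$ times, and remove ties by perturbing each score by less than $1/2$. The predictor stays double effective, and every $|C_v|$ equals $m/3+1$. Its micro-AUC is $8/9$ however large $m$ is.

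*Assumption (S) together with $k=pm$ is also insufficient.* Let $Y$ have one row $(0,1)$ and $m-1$ rows $(1,0)$, so $k=m$. The negative cell in the first column lies below all positive cells. Each of the other $m-1$ negative cells $v$ has $|C_v|=2$, so its mean score is $\frac12\cdot\frac13=\frac16$. The $m-2$ positive cells outside $C_v$ have uniform scores independent of $F_v$, so each falls below $v$ with probability $1/6$. Hence

$$
\mathbb E[1-\text{micro-AUC}]=\frac{(m-1)(m-2)}{6m^2}\longrightarrow\frac16 .
$$

### 4.2 F-measures

*The original micro-F1 claim is false.* Wu and Zhou's Theorem 4 asserts that micro-F1 equals instance-F1 and obeys the bound in part 2 of our Theorem 3. Take rows $(1,0,0)$ and $(1,1,0)$, with scores decreasing from left to right, and select only the first label in each. The predictor is label-wise effective, and the threshold errors are 0 and 1.

Instance-F1 and the asserted lower bound both equal $5/6$, whereas micro-F1 is $4/5$. Our bound $\beta(3,1)=4/5$ is attained. If instances are drawn independently from these two rows with equal probability, the same values arise in the limit, so an i.i.d. assumption does not remove the gap. The underlying reason is known: a micro-average weights each list by its own denominator (see Prati & Johari, 2026, Section 2).

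*Some restriction on $\epsilon$ is needed.* In a list with positive margin and $r=4$, select only the top cell. Then $e=3$ and $\mathrm{F1}=2/5$. The error is at most $\epsilon=9$, but $\beta(4,9)=8/17>2/5$.

## 5. Conclusion

We have derived the margin theorem from the fact that a positive margin puts the positive cells of a list first. Six ranking measures follow by substitution, four classification measures by one identity, and micro-AUC by symmetry. The counterexamples show that the micro-AUC guarantee depends on how scores compare across labels, which the margins do not determine. It would be useful to know when trained predictors are close enough to exchangeable for a bound like Theorem 2 to hold.

## Appendix A: Almost Sure Convergence

**Theorem 4.** *Fix $l$ and $p>0$, and let $k=pm$. For each $m$, let $F$ be instance-wise effective and exchangeable. Suppose that either (a) every $|C_v|$ is at least $p(m+l-2)/l$, or (b) the positive cells form a uniformly random $k$-subset of the matrix. Then micro-AUC tends to 1 almost surely, however the matrices for different $m$ are coupled.*

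*Proof.* Fix $0<\delta<1$, and let $W$ consist of the $w=\lceil\delta k\rceil$ lowest positive cells. If micro-AUC is at most $1-\delta$, some negative cell lies above at least $w$ positive cells, and hence above all of $W$. Its column has positive margin, so $W$ misses that column.

In case (a), given $Y$, the set $W$ is a uniformly random $w$-subset of the positive cells. It misses column $j$ with probability at most $(1-c_j/k)^w\le \exp(-\delta c_j)$. Any column containing a negative cell has $c_j\ge p(m+l-2)/l-l$.

In case (b), $W$ is a uniformly random $w$-subset of all cells. It misses a given column with probability at most $(1-1/l)^w\le \exp(-\delta pm/l)$.

In both cases, a union bound over the $l$ columns shows that $\Pr[\text{micro-AUC}\le1-\delta]$ is summable in $m$. Apply the Borel–Cantelli lemma for $\delta=1/2,1/3,\dots$. ∎
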